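# Solvability of Doubly Stochastic Inverse Singular Value Problems with Prescribed Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which singular values a doubly stochastic matrix of order $n$ can have when $k$ of its diagonal entries vanish. For even $k\le n-2$, and for $k\in\{n-1,n\}$ divisible by four, we prove that a list $1=\sigma_1\ge\cdots\ge\sigma_n\ge0$ occurs if and only if $\sigma_2+\cdots+\sigma_k+(1-k/n)\sigma_{k+1}\ge k/n$. In particular, when $4\mid n$, a zero diagonal is possible exactly when $\sigma_2+\cdots+\sigma_n\ge1$. For the same $k$ and $n$, the criterion extends to a small common positive value and gives the least possible sum of $k$ diagonal entries. It fails for every odd $k\ge3$. The case $k\equiv2\pmod4$ with $k\ge n-1$ is left open.

**Keywords** Doubly stochastic matrix, inverse singular value problem, prescribed entries, zero diagonal.

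**MSC(2010)** 15A29, 15A18, 15B51, 65F18.

## 1. Introduction

An inverse singular value problem asks for a matrix that has given singular values and a given structure. When the structure is a given diagonal, the problem was solved by Sing [11] and Thompson [13]. Much less is known if the matrix must also be nonnegative. Wu and Lin [14] settled that problem in order two and treated larger orders numerically. Chen [1] considered doubly stochastic matrices, that is, nonnegative matrices whose row and column sums all equal one, and gave an alternating projection method for the doubly stochastic inverse singular value problem with prescribed entries (DISVP-PE). The test data in [1] are taken from existing matrices, and conditions for solvability are left open.

Without prescribed entries there is no obstruction. By a theorem of Perfect and Mirsky [10], every list
$$1=\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_n\ge0 \tag{1.1}$$
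belongs to a positive semidefinite doubly stochastic matrix. We ask how much of the diagonal can be made to vanish.

**DISVP-Z:** Given a list (1.1) and an integer $k\le n$, find an $n\times n$ doubly stochastic matrix $H=(h_{ij})$ with these singular values and with $h_{11}=\cdots=h_{kk}=0$.

By permuting rows and columns, this covers any $k$ zeros in distinct rows and columns. Suppose that $k$ is even, and that $4\mid k$ if $k\ge n-1$. We prove that the DISVP-Z is solvable if and only if
$$\sigma_2+\cdots+\sigma_k+\Big(1-\frac kn\Big)\sigma_{k+1}\ \ge\ \frac kn, \tag{1.2}$$
where $\sigma_{n+1}=0$. Theorem 4.1 also allows the $k$ entries to have a common value $g\in[0,(1-\sigma_2)/n]$. Necessity follows from a trace inequality that ignores the signs of the entries. The substance of the theorem is that nonnegativity imposes no further condition.

The closest results we know concern symmetric doubly stochastic matrices with eigenvalues $1,-\sigma_2,\dots,-\sigma_n$, where $\sigma_2+\cdots+\sigma_n\le1$. Johnson and Paparella [7] constructed them when $n$ is the order of a Hadamard matrix. For such $n$, this gives the case of equality in (1.2) with $k=n$. Gnacik and Kania [4] constructed them for all $n$ when the sum is at most $1/2$. For odd $n$, the spectrum $(1,0,\dots,0,-1)$ is impossible [9]. Symmetric matrices cannot settle the DISVP-Z, because a symmetric matrix with zero diagonal satisfies a relation $\sum\pm\sigma_i=0$.

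We use the following notation. The vector $e$ has all entries one, $J_n=ee^T/n$, and $P_n=I_n-J_n$. A matrix is *centered* if its row and column sums vanish. If all row and column sums of a square matrix are equal, its *nontrivial* singular values are those of its restriction to $e^\perp$. The sum of a list $L$ is written $\sum L$.

Section 2 reformulates the problem, proves necessity and collects the basic constructions. Section 3 treats a full zero diagonal, and Section 4 proves the main theorem. Examples are given in Section 5.

## 2. Reformulation

Put $s_j=\sigma_{j+1}$ and
$$S_k=s_1+\cdots+s_{k-1}+(1-k/n)s_k,$$
so that (1.2) reads $S_k\ge k/n$. A matrix $H=J_n+Z$ solves the DISVP-Z exactly when $Z$ is centered, has nontrivial singular values $s_1,\dots,s_{n-1}$, and has all entries at least $-1/n$, with equality in the first $k$ diagonal positions.

We need two classical results.

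**Theorem 2.1** (von Neumann, see [6]). *For square matrices $A,B$ of the same order, with singular values in nonincreasing order, $|\operatorname{tr}AB|\le\sum_i\sigma_i(A)\sigma_i(B)$.*

**Theorem 2.2** (Horn [5]). *Let $d\in\mathbb R^q$ be majorized by $c\in\mathbb R^q$: the totals agree, and any $i$ entries of $d$ have sum at most that of the $i$ largest entries of $c$. Then some real symmetric matrix has diagonal $d$ and eigenvalues $c$.*

### 2.1. Necessary conditions

**Lemma 2.1.** *If $Z$ is centered with nontrivial singular values $s_1,\dots,s_{n-1}$, then the sum of any $k$ diagonal entries of $Z$ has modulus at most $S_k$. Moreover, $S_k/k$ is nonincreasing in $k$.*

**Proof.** Let $D$ be the projection onto the $k$ coordinates. Then $\operatorname{tr}DZ=\operatorname{tr}(P_nDP_nZ)$. The matrix $P_nDP_n$ has the same eigenvalues as $DP_nD$, namely $1$ repeated $k-1$ times, $1-k/n$, and zeros. Theorem 2.1 gives the bound. The second claim holds because $S_k$ is the integral of the nonincreasing function $u\mapsto s_{\lceil u\rceil}$ over $(0,k(n-1)/n]$. □

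Thus (1.2) is necessary for every $k$. The next statement extends the odd-order obstruction in [9].

**Proposition 2.1.** *Let $k$ be odd and $3\le k\le n$. The list $(1,k/n,0,\dots,0)$ satisfies (1.2), but its DISVP-Z has no solution.*

**Proof.** A solution would be $J_n-\frac kn uv^T$ with unit vectors $u,v\perp e$ and $u_iv_i=1/k$ for $i\le k$. Equality in the Cauchy–Schwarz inequality forces $u=v$, supported on the first $k$ coordinates. An odd number of entries $\pm1/\sqrt k$ cannot sum to zero. □

### 2.2. Basic constructions

We use the following observation throughout. Partition the indices into groups, and let $W$ be the space of vectors that are constant on each group. A matrix with constant blocks acts on $W$ and vanishes on $W^\perp$. A matrix with centered blocks acts on $W^\perp$ and vanishes on $W$. Hence the nonzero singular values of the sum of two such matrices are those of the two summands taken together.

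The first lemma is a form of the Perfect–Mirsky construction [10]; see also Soules [12].

**Lemma 2.2.** *For $u_1\ge\cdots\ge u_{q-1}\ge0$ there is a centered $q\times q$ matrix with these nontrivial singular values and with all entries at least $-u_1/q$.*

**Proof.** The matrices $Q_j=I_j\oplus J_{q-j}$ are nested orthogonal projections of rank $j+1$. Put $u_q=0$ and take $\sum_{j=1}^{q-1}(u_j-u_{j+1})(Q_j-J_q)$. □

The next proof combines Theorem 2.2 with a bounded trigonometric basis, a device used in [4]. When the nonzero $c_j$ are equal, the lemma concerns spherical 2-designs, which were constructed by Mimura [8].

**Lemma 2.3.** *Let $m$ be even and $c_1,\dots,c_{m-1}\ge0$. There is an orthonormal basis $u_1,\dots,u_{m-1}$ of $e^\perp\subset\mathbb R^m$ such that $\sum_jc_ju_ju_j^T$ has constant diagonal.*

**Proof.** Put $q=m/2$ and order the $c_j$ nonincreasingly. The vectors
$$x_j(i)=\sqrt{2/q}\,\cos\frac{\pi j(2i-1)}{2q},\qquad 1\le j<q,$$
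form an orthonormal basis of $e^\perp\subset\mathbb R^q$. Set
$$X=\sum_{j=1}^{q-1}c_{2j}x_jx_j^T,\qquad d_i=\frac1q\sum_{j=1}^{m-1}c_j-X_{ii}.$$
We claim that $d$ is majorized by $(c_1,c_3,\dots,c_{m-1})$. The required relations are linear in the ordered list $c$. It therefore suffices to treat a list of $l$ ones followed by zeros.

Put $\nu=\lfloor l/2\rfloor$. Since $x_j(i)^2\le2/q$ and $\sum_jx_j(i)^2=1-1/q$,
$$\frac{2\nu+1}q-1\le X_{ii}\le\frac{2\nu}q.$$
Thus $0\le d_i\le1$ and $\sum_i d_i=\lceil l/2\rceil$, which proves the claim.

Theorem 2.2 gives a symmetric $Y$ with diagonal $d$ and eigenvalues $c_1,c_3,\dots,c_{m-1}$. The matrix
$$\frac12\begin{pmatrix}X+Y&X-Y\\X-Y&X+Y\end{pmatrix}$$
is centered, has constant diagonal, and has eigenvalues $c_1,\dots,c_{m-1}$ on $e^\perp$. □

**Remark 2.1.** Let $n$ be even and $\sum_j s_j\le1$, and let $C$ be the matrix of Lemma 2.3 for $c=s$. It is positive semidefinite, so its entries have modulus at most $1/n$. Hence $J_n-C$ is symmetric and doubly stochastic, with eigenvalues $1,-s_1,\dots,-s_{n-1}$. Its diagonal vanishes if $\sum_js_j=1$.

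Finally, for $|t'|\le t$ and $0\le c\le(t+t')/2$, define
$$M(t,t';c)=\begin{pmatrix}-c&f\\f'&-c\end{pmatrix},\qquad f,f'=\frac{t-t'}2\pm\sqrt{\Big(\frac{t+t'}2\Big)^2-c^2}. \tag{2.1}$$
Its determinant is $tt'$ and its squared Frobenius norm is $t^2+t'^2$. Its singular values are therefore $t$ and $|t'|$, and both row norms lie between these numbers.

## 3. Solving the problem with zero diagonal

In this section $m$ is even, $t_1\ge\cdots\ge t_{2m-2}\ge0$, and $0\le2\alpha\le\sum_jt_j$. An *$(\alpha,\gamma)$-realization* of the list $t$ is a matrix $Z=(Z_{ab})_{a,b=1}^2$ with centered $m\times m$ blocks such that:

- the singular values of $Z$ are $t_1,\dots,t_{2m-2},0,0$;
- the entries of $Z_{11}$ and $Z_{22}$ are at least $-\alpha/m$, with equality on their diagonals;
- the entries of $Z_{12}$ and $Z_{21}$ are at least $-\gamma/m$.

We give two direct constructions and then combine them by induction.

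**Lemma 3.1.** *Let $\gamma\ge\alpha>0$. If $\sum_jt_j=2\alpha$, or if $t_1+t_3+\cdots+t_{2m-3}\le\sqrt{\alpha^2+\gamma^2}$, then $t$ has an $(\alpha,\gamma)$-realization.*

**Proof.** For $1\le j<m$ put
$$\bar t_j=\frac{t_{2j-1}+t_{2j}}2,\qquad \ell_j=\min\Big\{\bar t_j,\ \frac{\alpha t_{2j-1}}{\sqrt{\alpha^2+\gamma^2}}\Big\}.$$
Either hypothesis gives $\sum\ell_j\le\alpha\le\sum\bar t_j$. Choose $c_j\in[\ell_j,\bar t_j]$ with sum $\alpha$, and let $M_j=M(t_{2j-1},t_{2j};c_j)$.

The off-diagonal entries of $M_j$ have modulus at most $\gamma c_j/\alpha$. Indeed, if $c_j=\bar t_j$, they equal $(t_{2j-1}-t_{2j})/2\le c_j$. Otherwise their squares are at most $t_{2j-1}^2-c_j^2\le\gamma^2c_j^2/\alpha^2$.

Take the basis of Lemma 2.3 and put $Z=\sum_jM_j\otimes u_ju_j^T$. Its diagonal entries equal $-\alpha/m$. By Cauchy–Schwarz, $\sum_jc_j|u_j(i)u_j(l)|\le\alpha/m$ for all $i,l$, which gives the remaining bounds. □

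**Lemma 3.2.** *If $t_1+t_2\ge2\alpha$, then $t$ has an $(\alpha,\alpha+t_1)$-realization.*

**Proof.** Let $w\in\mathbb R^m$ have its first $m/2$ entries equal to $1/\sqrt m$ and the others equal to $-1/\sqrt m$. The matrix $M(t_1,t_2;\alpha)\otimes ww^T$ satisfies all the conditions on entries. It consists of sixteen constant cells of order $m/2$.

Select two cells with entries $|f|/m$ in the upper right block and two with entries $|f'|/m$ in the lower left block, all four in distinct rows and columns of cells. Divide $t_3,\dots,t_{2m-2}$ into four lists of length $m/2-1$, and add the corresponding matrices of Lemma 2.2 to these cells. This gives the required singular values. Since $|f|,|f'|\ge t_2-\alpha$, the changed entries are at least
$$\frac{t_2-\alpha-2t_2}{m}\ge-\frac{\alpha+t_1}{m}.\qquad\square$$

**Proposition 3.1.** *The list $t$ always has an $(\alpha,\alpha+t_1)$-realization.*

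**Proof.** We use induction on $m$. By Lemma 3.2 we may assume $t_1+t_2<2\alpha$, so that $m\ge4$ and $\alpha>0$. Scale so that $\alpha=1$. By Lemma 3.1 we may also assume
$$t_1+t_3+\cdots+t_{2m-3}>\sqrt{1+(1+t_1)^2}\ge\tfrac35+\tfrac45(1+t_1).$$
Hence
$$\Theta:=t_3+t_5+\cdots+t_{2m-3}>\frac{7-t_1}5>1. \tag{3.1}$$
Put $t_*=t_{2m-2}$ and $R=(t_2,\dots,t_{2m-3})$. Then $\sum R\ge2\Theta>2$. Write $m=m_1+m_2$ with $m_1,m_2$ even and $m_2-m_1\in\{0,2\}$.

*The splitting step.* Choose $j\ge2$ and $0\le c\le\min\{(t_1-t_j)/2,\ m_1/m_2\}$. Let $M=M(t_1,-t_j;c)$. Its off-diagonal entries satisfy $t_1\ge f\ge f'\ge0$ and $ff'\ge c^2$. Put
$$\alpha_i=\frac{m_i-(m-m_i)c}{m}\ge0,$$
so that $\alpha_1+\alpha_2=1-c$. Suppose that the values other than $t_1,t_j$ can be divided into lists $L_i$ of length $2m_i-2$ such that, for $i=1,2$,
$$\sum L_i\ge2\alpha_i, \tag{3.2}$$
$$m\max L_i\le m_it_1+(m-m_i)(f'+c). \tag{3.3}$$
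By induction, $L_i$ has an $(\alpha_i,\alpha_i+\max L_i)$-realization $Z^{(i)}$. Set
$$Z_{ab}=M_{ab}\big((J_{m_1}\oplus J_{m_2})-J_m\big)+\big(Z^{(1)}_{ab}\oplus Z^{(2)}_{ab}\big).$$
The matrix multiplying $M_{ab}$ is a centered orthogonal projection of rank one, so $Z$ has the required singular values.

In the $i$th diagonal subblock of $Z_{11}$ or $Z_{22}$, the entries are at least
$$-\frac{c(m-m_i)}{mm_i}-\frac{\alpha_i}{m_i}=-\frac1m,$$
with equality on the diagonal. In the $i$th diagonal subblock of $Z_{12}$ or $Z_{21}$, by (3.3), they are at least
$$\frac{f'(m-m_i)}{mm_i}-\frac{\alpha_i+\max L_i}{m_i}\ge-\frac{1+t_1}m.$$
All other entries equal $c/m$, $-f/m$ or $-f'/m$. Thus $Z$ is the desired realization.

It remains to arrange (3.2) and (3.3). Note that (3.3) is automatic when $c=(t_1-t_j)/2$, since then $f'+c=t_1$.

**Case 1:** $t_1-t_*\le2m_1/m_2$. Take $j=2m-2$ and $c=(t_1-t_*)/2$. Let $\mu$ be the mean of $R$. Since $\Theta\le(m-2)\mu$ and $t_1\le\mu+2c$, inequality (3.1) gives $7<(5m-9)\mu+2c$. As $m-m_i\ge m_i/2$, we obtain
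$$m\alpha_i\le\frac{m_i}7(5m-9)\mu\le m(m_i-1)\mu.$$
The last step uses $7m\le m_i(2m+9)$. This is clear for $m_i\ge4$, and it holds for $m_i=2$ because then $m\le6$. Consequently, for each $i$, the $2m_i-2$ largest members of $R$ have sum at least $2\alpha_i$.

Start with the largest members of $R$ in $L_2$. If $\sum L_1\ge2\alpha_1$, we are done. Otherwise exchange one pair at a time, moving toward the division that has the largest members in $L_1$, and stop as soon as $\sum L_1\ge2\alpha_1$. Each exchange changes this sum by at most $2c$. Hence
$$\sum L_2>2-2\alpha_1-2c=2\alpha_2.$$

In the remaining cases $t_1-t_*>2m_1/m_2$. Since $t_1<2$, we have $m_2=m_1+2$, and so $m=6$ or $m\ge10$.

**Case 2:** $m\ge10$, or $m=6$ and $t_5<t_1-1$. Take $j=2m-2$ and $c=m_1/m_2$, and put the largest members of $R$ in $L_2$. Then $\alpha_1=0$ and $\sum L_2>1\ge2\alpha_2$, which gives (3.2).

If $m\ge10$, then $c\ge2/3$ and $t_2<2-t_1<2-2c\le c$. This gives (3.3).

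If $m=6$, then $c=1/2$. Write $t_1=1+x$ with $x>0$, so that $t_2<1-x$ and $t_5<x$. From $(6-x)/5<\Theta<1+2x$ we get $x>1/11$. Also $f'\ge c^2/t_1>1/8$. Therefore
$$6t_2<6-6x\le5+4x+2f'=4t_1+2(f'+c),$$
which is (3.3) for $i=2$. For $i=1$, the right side of (3.3) is at least $4$, while $\max L_1=t_8\le\min\{x,1-x\}\le1/2$.

**Case 3:** $m=6$ and $t_5\ge x:=t_1-1>0$. Take $j=5$, $c=(t_1-t_5)/2\le1/2$, and
$$L_1=(t_4,t_{10}),\qquad L_2=(t_2,t_3,t_6,t_7,t_8,t_9).$$
Then $2\alpha_1=2(t_5-x)/3\le t_4$. By (3.1) and $\Theta\ge2t_5$,
$$\sum L_2\ge\Theta\ge\frac56\Theta+\frac{t_5}3>1-\frac x6+\frac{t_5}3\ge1+\frac{t_5-x}3=2\alpha_2.$$
This completes the induction. □

**Corollary 3.1.** *Let $4\mid k$, and let $L$ be a list of $k-1$ nonnegative numbers with $\max L\le\rho\le\sum L$. There is a nonnegative $k\times k$ matrix with zero diagonal, all row and column sums $\rho$, and nontrivial singular values $L$.*

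**Proof.** Put $a=\max L$, $m=k/2$ and $\alpha=(\rho-a)/2$. Apply Proposition 3.1 to the other $k-2$ values to obtain $Z$, and take
$$Z+\begin{pmatrix}\alpha&\alpha+a\\\alpha+a&\alpha\end{pmatrix}\otimes J_m.\qquad\square$$

## 4. Solving the problem with $k$ prescribed entries

### 4.1. At most three free diagonal entries

**Proposition 4.1.** *Let $4\mid k$ and $r=n-k\in\{1,2,3\}$. If $S_k\ge k/n$, then the DISVP-Z is solvable.*

**Proof.** Put $p=k/2$, $\rho(\lambda)=(k+r\lambda)/n$ and $\rho'(\lambda)=(r+k\lambda)/n$.

We first describe a coupling of two blocks in the manner of Fiedler [3]. Let $\lambda=\pm s_j$ with $j\le k$, and let $L$ consist of $s_1,\dots,s_k$ with $s_j$ removed. Suppose that
$$\max L\le\rho(\lambda)\le\sum L,\qquad s_{k+1}\le\rho'(\lambda). \tag{4.1}$$
Corollary 3.1 gives a matrix $A_1$ for $L$ and $\rho(\lambda)$. Lemma 2.2 gives a nonnegative $r\times r$ matrix $A_2$ with row and column sums $\rho'(\lambda)$ and nontrivial singular values $s_{k+1},\dots,s_{n-1}$. Take $A_1,A_2$ as diagonal blocks and set all other entries equal to $(1-\lambda)/n$. On vectors constant on each block, this matrix is symmetric with eigenvalues $1$ and $\lambda$. It therefore solves the problem.

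**Case 1:** $s_1\ge\rho(s_{p+1})$, that is, $1-s_1\le\frac rn(1-s_{p+1})$. Let $v_1,v_2$ be the unit vectors along $(\sqrt r,0,-\sqrt p)^T$ and $(0,\sqrt r,-\sqrt p)^T$. Their inner product is $p/(p+r)$. As $\xi$ goes from $0$ to $1$, the ratio of the smaller to the larger eigenvalue of $v_1v_1^T+\xi v_2v_2^T$ on their span goes continuously from $0$ to $r/n$. So there are $w_1,w_2\ge0$ for which
$$B=I_3-w_1v_1v_1^T-w_2v_2v_2^T$$
has eigenvalues $1,s_1,s_{p+1}$.

The matrix $B$ fixes $(\sqrt p,\sqrt p,\sqrt r)^T$. Its off-diagonal entries are nonnegative, $b_{12}=b_{21}=0$, and every $b_{ii}\ge s_{p+1}$. Cauchy interlacing gives $\max\{b_{11},b_{22}\}\ge s_1$.

With $(n_1,n_2,n_3)=(p,p,r)$, form the doubly stochastic matrix whose $(i,j)$ block has size $n_i\times n_j$ and constant entries $b_{ij}/\sqrt{n_in_j}$. Use Lemma 2.2 to insert $s_2,\dots,s_p$ in a diagonal block with $i\le2$ and $b_{ii}\ge s_1$, and to insert $s_{p+2},\dots,s_{n-1}$ in the other two diagonal blocks. All entries stay nonnegative. Exchanging the first two block columns gives a solution.

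**Case 2:** $k/n\le s_1<\rho(s_{p+1})$. Take $\lambda=s_{p+1}$. Since $p\ge2$, we have $\sum L\ge s_1+s_2\ge\rho(\lambda)$. Also $s_{k+1}\le\lambda\le\rho'(\lambda)$, so (4.1) holds.

**Case 3:** $s_1<k/n$ and $s_1+\cdots+s_{k-1}\ge\rho(s_k)$. Then (4.1) holds with $\lambda=s_k$.

In the remaining cases
$$\rho(-s_k)\le s_1+\cdots+s_{k-1}<\rho(s_k), \tag{4.2}$$
the left inequality being the hypothesis.

**Case 4:** (4.2) holds and $r=3$. Take $\lambda=-s_k$. Then $s_1\le\rho(s_k)-2s_k\le\rho(\lambda)$. Moreover, $(k-1)s_k<\rho(s_k)$ gives
$$s_k<\frac{k}{k^2+2k-6}\le\frac3{2k+3}.$$
Hence $\rho'(\lambda)\ge s_k$, and (4.1) holds.

**Case 5:** (4.2) holds and $r\le2$. Put
$$\eta=\frac{nS_k-k}{n+r},\qquad a=s_{k-1}-\eta,\qquad b=s_k-\eta,\qquad 2\alpha=s_1+\cdots+s_{k-2}>0.$$
By (4.2), $0\le\eta\le2rs_k/(n+r)$. Thus $a\ge b\ge0$ and $a\ge ks_{k-1}/(n+r)$. The definition of $\eta$ gives
$$2\alpha+a+\frac rnb=\frac kn. \tag{4.3}$$
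With $x=\sqrt{s_{k-1}s_k-ab}$, the matrix $\begin{pmatrix}-a&x\\-x&-b\end{pmatrix}$ has singular values $s_{k-1}$ and $s_k$. Hence $x^2\le s_{k-1}^2-a^2\le4nra^2/k^2$. Since $2r\le k$, $a\le1/(k-1)$ and $2n\le k(k-1)$, it follows that
$$x\sqrt{r/n}\le a,\qquad x/\sqrt{nr}\le1/n. \tag{4.4}$$

Use groups of sizes $p,p,r$. Let $y=(e,-e,0)/\sqrt k$ and $z=(re,re,-ke)/\sqrt{nkr}$, regarded as columns. They are orthonormal and have zero sum. Set
$$H_0=J_n-a\,yy^T-b\,zz^T+x(yz^T-zy^T).$$
This matrix has constant blocks. By (4.3) and (4.4), their entries are:

- $\alpha/p$ in blocks $(1,1)$ and $(2,2)$;
- $(\alpha+a\pm x\sqrt{r/n})/p\ge\alpha/p$ in blocks $(1,2)$ and $(2,1)$;
- $(1+b)/n\pm x/\sqrt{nr}\ge0$ in the other off-diagonal blocks;
- $\rho'(-b)/r$ in block $(3,3)$.

Equation (4.3) gives $(k-2)s_k+(1+r/n)b\le k/n$, and we know that $b\le s_k$. For $r=1$, replacing $s_k$ by $b$ yields $kb\le1$, so $\rho'(-b)\ge0$. For $r=2$, replacing all but $k/2$ of the terms $s_k$ by $b$ yields $ns_k+kb\le2$, so $\rho'(-b)\ge s_k\ge s_{k+1}$.

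Add to the leading $k\times k$ submatrix of $H_0$ an $(\alpha,\alpha)$-realization of $s_1,\dots,s_{k-2}$, which exists by Lemma 3.1. If $r=2$, also insert $s_{k+1}$ in the last block by Lemma 2.2. The result is a solution. □

### 4.2. The largest admissible even number of zeros

**Proposition 4.2.** *Let $k$ be even and $2\le k\le n-2$. If $S_k\ge k/n$ and $S_{k+2}<(k+2)/n$, then the DISVP-Z has a symmetric solution.*

**Proof.** Let $N=2\lfloor n/2\rfloor$. Lemma 2.1 gives $S_N<N/n$. Put $\omega=0$ for even $n$ and $\omega=s_{n-1}$ for odd $n$, and let $u_i=s_i-\omega$ for $1\le i<N$.

Let $V_1,V_2$ be the spaces of zero-sum vectors supported on $E_1=\{1,\dots,k\}$ and $E_2=\{k+1,\dots,N\}$, respectively. Let $z\perp e$ be a unit vector that is constant on $E_1$ and on $E_2$. For odd $n$, require also that $z_n=\xi z_N$ with $\xi\in[0,1]$. Then $\theta=kz_1^2$ moves continuously from $1-k/N$ to $1-k/n$ as $\xi$ goes from $0$ to $1$. For even $n$, it equals both numbers.

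Consider the matrices
$$G=\omega P_n+u_jzz^T+C,$$
where $1\le j<N$ and $C$ is a symmetric operator on $V_1\oplus V_2$, extended by zero, with eigenvalues $u_i$, $i\ne j$. Each $G$ is centered and positive semidefinite, with eigenvalues $s_1,\dots,s_{n-1}$ on $e^\perp$.

For fixed $j$ these matrices form a connected set. The values of $G_{11}+\cdots+G_{kk}$ therefore form an interval $\mathcal T_j$. Choosing $C$ to preserve $V_1$ shows that $\mathcal T_j$ contains every number
$$\omega k(1-1/n)+\theta u_j+\sum_{i\in F}u_i,\qquad |F|=k-1,\quad j\notin F. \tag{4.5}$$

The intervals $\mathcal T_j$ and $\mathcal T_{j+1}$ meet. To see this, fix $\theta$, an index $i\notin\{j,j+1\}$, and $k-2$ members of $F$ outside $\{i,j,j+1\}$. This is possible because $N-1\ge k+1$. Omit the terms of (4.5) that are now fixed.

- If $i>j+1$, then $u_i+\theta u_j$ lies between $u_i+\theta u_{j+1}$ and $u_j+\theta u_{j+1}$.
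- If $i<j$, then $u_i+\theta u_{j+1}$ lies between $u_{j+1}+\theta u_j$ and $u_i+\theta u_j$.

Thus $\bigcup_j\mathcal T_j$ is an interval.

For $\theta=1-k/n$, $j=k$ and $F=\{1,\dots,k-1\}$, the number (4.5) equals $S_k\ge k/n$. For $\theta=1-k/N$, its mean over all pairs $(j,F)$ is
$$\omega k\Big(1-\frac1n\Big)+\frac kN\sum_iu_i=\frac kNS_N<\frac kn.$$
Hence some $G$ satisfies $G_{11}+\cdots+G_{kk}=k/n$.

Both $E_1$ and $E_2$ have even size. Apply Lemma 2.3 to the eigenvalues of the compressions of $C$ to $V_1$ and $V_2$. After conjugating $C$ by orthogonal maps of these two spaces, the diagonal of $G$ is constant on each of $E_1$ and $E_2$. It equals $1/n$ on $E_1$. It is less than $1/n$ on $E_2$, by Lemma 2.1 and $S_{k+2}<(k+2)/n$. For odd $n$ we also have $G_{nn}\le G_{NN}$.

Since $G$ is positive semidefinite, $|G_{il}|\le1/n$ for all $i,l$. Therefore $J_n-G$ is a solution. □

### 4.3. The solvability criterion

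**Theorem 4.1.** *Let $k$ be even and $2\le k\le n$. If $k\ge n-1$, assume that $4\mid k$. Let $\sigma$ satisfy (1.1), and let $0\le g\le(1-\sigma_2)/n$. There is a doubly stochastic matrix with singular values $\sigma$ and $h_{11}=\cdots=h_{kk}=g$ if and only if*
$$\sigma_2+\cdots+\sigma_k+\Big(1-\frac kn\Big)\sigma_{k+1}\ \ge\ k\Big(\frac1n-g\Big).$$

**Proof.** Necessity follows from Lemma 2.1.

For sufficiency, first let $g=0$. Let $k'\ge k$ be the largest even integer not exceeding $n$ with $S_{k'}\ge k'/n$. If $k'\le n-2$, Proposition 4.2 gives $k'$ zeros.

Otherwise put $k''=4\lfloor n/4\rfloor$. The assumptions on $k$ give $k\le k''\le k'$, and Lemma 2.1 gives $S_{k''}\ge k''/n$. We obtain $k''$ zeros from Corollary 3.1 if $k''=n$, and from Proposition 4.1 if $k''<n$.

If $0<g<1/n$, solve the DISVP-Z for the nontrivial singular values $s_j/(1-ng)\le1$, obtaining $H_0$. Then take $H=ngJ_n+(1-ng)H_0$. If $g=1/n$, then $\sigma_2=0$ and we take $H=J_n$. □

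**Corollary 4.1.** *For $k$ and $n$ as in Theorem 4.1, the minimum of $h_{11}+\cdots+h_{kk}$ over doubly stochastic matrices with singular values $\sigma$ is $\max\{0,\ k/n-S_k\}$. In particular, if $4\mid n$, the minimum trace is $\max\{0,\ 1-\sigma_2-\cdots-\sigma_n\}$.*

**Proof.** The lower bound follows from nonnegativity and Lemma 2.1. It is attained by Theorem 4.1 with $g=\max\{0,\ 1/n-S_k/k\}$. This value is admissible because $S_k\ge\sigma_2$. □

## 5. Examples

**Example 5.1.** For $\sigma=(1,0.4,0.4,0.35)$, Lemma 3.2 and Corollary 3.1 give $\alpha=0.3$, $f=0.25$, $f'=-0.2$ and the exact solution
$$H=\begin{pmatrix}0&0.3&0.475&0.225\\0.3&0&0.225&0.475\\0.25&0.45&0&0.3\\0.45&0.25&0.3&0\end{pmatrix}.$$
No signed sum of the four singular values vanishes, so there is no symmetric solution.

**Example 5.2.** The list of order eight in [1, Example 4.1] has $\sigma_2+\cdots+\sigma_8=1.4855$. It is therefore also the list of singular values of a doubly stochastic matrix with zero diagonal.

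**Example 5.3.** Let $n=100$ and $\sigma=(1,0.3,0.2,0.1,0,\dots,0)$. Then $S_k=0.6$ for $k\ge4$. A doubly stochastic matrix with these singular values can have sixty zeros on its diagonal, but not sixty-one. Its least possible trace is $0.4$.

## 6. Conclusion

For even $k\le n-2$, and for $k\in\{n-1,n\}$ divisible by four, the single inequality (1.2) decides whether the DISVP-Z is solvable. In these cases one can test in advance whether the two sets used by an alternating projection method such as that of [1] intersect. The proof needs nonsymmetric matrices, as does the doubly stochastic inverse eigenvalue problem for real spectra [2].

For odd $k\ge3$ the inequality is not sufficient, and we do not know the exact condition. We have not settled the case $k\equiv2\pmod4$ with $k\ge n-1$, for instance $k=n=6$. In that case our results show that (1.2) guarantees $k-2$ zeros. For $k=n$, Remark 2.1 gives all $n$ zeros when (1.2) holds with equality. We expect (1.2) to be sufficient for every even $k$.
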